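\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ty}[1]{\mathsf{#1}}

\title{\Large\bf Stabilising Single-Peaked Opinion Updates:\\ A Family of Rules Between Kemeny and Minimax Condorcet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters in an undirected network take turns in replacing their single-peaked ranking by an aggregate of their neighbours' rankings, resolving ties towards their current opinion. We study the rules that order the candidates by the sum of the $p$-th powers of their pairwise defeats. The case $p=1$ is weak Dodgson. The endpoints $p=0$ and $p=\infty$ correspond to Kemeny's rule (in the absence of pairwise ties) and Minimax Condorcet, two rules that are known to converge. We ask whether the rules in between can be steered to a stable state, and obtain the same answer for every fixed $0<p<\infty$. With at most three candidates, all update sequences are finite. With four or five, updates can cycle, but a stable state is always reachable in polynomially many updates. With six or more, there may be no way to reach one. Deciding whether there is one is PSPACE-hard, and PSPACE-complete for rational $p$, even on networks of bounded degree and pathwidth.
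\end{abstract}

\section{Introduction}

A group that discusses a price or a starting time would like the discussion to end. If it does not end by itself, one may hope that a moderator, who decides which member reconsiders next, can bring it to an end. We examine this hope in the model of Bredereck, George, Israel and Kellerhals~\cite{BGIK}. Opinions are single-peaked rankings, the network is undirected, and one voter at a time adopts the outcome of a voting rule applied to their neighbours.

Three rules in the overview of Bredereck et al.\ preserve single-peakedness: Kemeny's rule, Minimax Condorcet (MMC), and weak Dodgson. They prove convergence for the first two. Their greedy algorithm for spreading an extreme opinion applies to all three, but its last step is to stabilise the network, and they point out that this presupposes the existence of a stabilising sequence. Does one always exist for weak Dodgson? We show that it does if and only if there are at most five candidates. The same holds along a whole line of rules from Kemeny to MMC. Table~\ref{tab:overview} summarises the results.

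Section~\ref{sec:prelim} introduces the model and Section~\ref{sec:conclusion} lists open problems. In between we answer three questions, which we now state together with the related work.

\begin{table}[t]
\centering
\caption{Updates with the rule $\R_p$ on single-peaked opinions, for any fixed $0<p<\infty$. Weak Dodgson is $\R_1$.}
\label{tab:overview}
\begin{tabular}{lccc}
\toprule
Candidates & Converges & Stable state always reachable & Deciding reachability\\
\midrule
$m\le 3$ & yes & yes & trivial\\
$m=4,5$ & no & yes, in $O(|V|\cdot|E|)$ updates & trivial\\
$m\ge 6$ & no & no & PSPACE-hard\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What do the three rules have in common? (Section~\ref{sec:preserve})}
Fitzsimmons and Hemaspaandra~\cite{FH} show that, in a single-peaked profile, a candidate's weak Dodgson score is the sum of its pairwise deficits. On general profiles this sum is a known approximation of Dodgson's rule~\cite{MPS}. Kemeny's rule instead counts the positive deficits, if there are no pairwise ties, and MMC takes the largest. This suggests the rule $\R_p$ that sums the $p$-th powers of the deficits. We show that every $\R_p$ preserves single-peakedness and is extremist majority consistent, which extends the results of~\cite{BGIK} for $p=1$.

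\paragraph{Do the rules in between converge? (Section~\ref{sec:converge})}
Sequential threshold updates on undirected networks converge by a classical energy argument~\cite{GFP}. Oscillations of rankings have been constructed for Borda updates that are made simultaneously~\cite{Bou}. We show that $\R_p$ converges exactly when there are at most three candidates. With four candidates, a voter's environment can make them insensitive to a neighbour's changes while that neighbour still reacts to theirs. An undirected edge then behaves like a directed one.

\paragraph{Can a stable state be reached at all? (Section~\ref{sec:stabilise})}
For two opinions it suffices to make all changes in one direction and then all changes in the other~\cite{BE}. More generally, best responses can be scheduled to reach an equilibrium in finite games with strategic complementarities and scalar strategies~\cite{KTY}. Single-peaked rankings are not scalar, but we combine this idea with the energy argument to handle five candidates.

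Our main result is PSPACE-hardness for six candidates. The closest results we know are those of Chistikov et al.~\cite{CLPT}, for convergence of simultaneous majority updates on directed networks, and of Goles et al.~\cite{GMST}, for prediction on undirected networks whose voters update in prescribed simultaneous blocks. Our reduction uses neither directed edges, nor simultaneous updates, nor a prescribed schedule. It has to simulate the same computation under every order of updates. We borrow the standard dual-rail encoding, which also appears in~\cite{CLPT}, and the idea of gates that wait until their inputs agree from the theory of asynchronous circuits~\cite{MB}. Finally, we show that single swaps in the style of Brill et al.~\cite{BEEG} can stabilise the network for any number of candidates.

\section{Preliminaries}\label{sec:prelim}

The candidates are $1,\dots,m$, numbered along the single-peaked axis. We write a ranking as a word that begins with the best candidate, its \emph{peak}. Throughout, $p$ is a fixed real number with $0<p<\infty$.

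\paragraph{Rankings as Arrays.}
We encode a ranking by the \emph{bits} $x_{ij}$ for $i<j$, where $x_{ij}=1$ if $j\succ i$ and $x_{ij}=0$ otherwise. The entry $x_{ij}$ lies in \emph{row} $i$ and \emph{column} $j$. Call an array of real numbers \emph{sloping} if
\[
x_{ij}\ge x_{ik}\ge x_{jk}\qquad\text{for all } i<j<k,
\]
that is, if it is non-increasing in each index. For $i<j<k$, single-peakedness requires that $i\succ j$ implies $j\succ k$ and that $k\succ j$ implies $j\succ i$. So a ranking is single-peaked if and only if its array is sloping. Conversely, every sloping $0/1$ array encodes a ranking, since a cyclic triple would have $x_{ij}=x_{jk}\ne x_{ik}$.

We compare rankings, and also profiles, entry by entry. This is the classical lattice order of the single-peaked domain~\cite{Mon}. Its least and greatest elements are the \emph{extreme opinions} $r^\uparrow=12\cdots m$ and $r^\downarrow=m\cdots21$. The \emph{adjacent bits} $x_{i,i+1}$ determine the peak and are determined by it.

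\paragraph{Ranking Rules.}
In a profile with $n$ voters, let $n(j,i)$ be the number of voters who prefer $j$ to $i$. The \emph{deficit} of $i$ against $j$ is
\[
\delta(j,i)=\max\{0,\;n(j,i)-\lfloor n/2\rfloor\}.
\]
It is positive exactly if $j$ \emph{beats} $i$ by a strict majority.

\begin{definition}
The \emph{score} of candidate $i$ is $s(i)=\sum_{j\ne i}\delta(j,i)^p$. The rule $\R_p$ outputs all rankings that list the candidates by non-decreasing score.
\end{definition}

Weak Dodgson scores a candidate by the least number of swaps of consecutive candidates in the votes after which nobody beats it. MMC scores it by its largest margin of defeat. Kemeny's rule minimises the total Kendall's tau distance to the votes, where this distance counts the pairs that two rankings order differently.

Following~\cite{BGIK}, a rule \emph{preserves single-peakedness} if every single-peaked profile has a single-peaked output. Such a rule is \emph{extremist majority consistent} if an extreme opinion is an output precisely when at least half of the voters hold it.

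\paragraph{Diffusion Process.}
A \emph{network} is a simple undirected graph $G=(V,E)$ without isolated vertices, together with a single-peaked ranking for each voter $v\in V$. When $v$ updates, $\R_p$ is applied to the rankings of the neighbours of $v$. As in~\cite{BGIK}, $v$ adopts a single-peaked output that is closest to their current ranking in Kendall's tau distance. We will see that it is unique.

A voter is \emph{stable} if updating would change nothing, and a state is stable if all voters are. In update sequences we count only updates that change an opinion. A rule \emph{converges} if every update sequence on every network is finite.

\section{Preserving Single-Peakedness}\label{sec:preserve}

We first place the three known rules in our family.

\begin{observation}
On single-peaked profiles, $\R_1$ is weak Dodgson, and ranking by the largest deficit is MMC. If there are no pairwise ties, ranking by the number of positive deficits is Kemeny's rule.
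\end{observation}
\begin{proof}
The weak Dodgson score of $i$ in a single-peaked profile equals $\sum_{j\neq i}\delta(j,i)$ \cite[proof of Theorem~13]{FH}. A defeat by margin $\mu>0$ gives deficit $\lceil\mu/2\rceil$, all margins have the same parity, and unbeaten candidates tie with each other. This gives the claim on MMC. Without ties, the majority relation is a sloping array, hence a ranking, and hence the only Kemeny ranking. Its $k$-th candidate has $k-1$ positive deficits.
\end{proof}

To describe an update, we split the score $s(i)=\lambda_i+\rho_i$ into the defeats from the left and from the right. For $i<j$ let
\[
\rho_i=\sum_{k>i}\delta(k,i)^p,\qquad
\lambda_j=\sum_{k<j}\delta(k,j)^p,\qquad
\Delta_{ij}=\rho_i-\lambda_j,
\]
with $\lambda_1=\rho_m=0$. Note that $\Delta_{ij}$ depends only on the voters' bits in row $i$ and column $j$, and is non-decreasing in each of them. Since the votes are sloping, comparing term by term gives
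\begin{equation}\label{eq:gap}
\rho_i\ge\rho_{i+1}+\delta(i+1,i)^p
\qquad\text{and}\qquad
\lambda_{j+1}\ge\lambda_j+\delta(j,j+1)^p .
\end{equation}
In particular, the array $\Delta$ is sloping.

\begin{lemma}\label{lem:update}
In a single-peaked profile, $s(i)-s(j)$ has the same sign as $\Delta_{ij}$ for all $i<j$. An update sets the bit $x_{ij}$ to $1$ if $\Delta_{ij}>0$, sets it to $0$ if $\Delta_{ij}<0$, and keeps it if $\Delta_{ij}=0$. An adjacent bit changes exactly if a strict majority of the neighbours disagrees with it.
\end{lemma}
\begin{proof}
As $n(k,i)\le n(i+1,i)$ for $k>i$, we have $\rho_i>0$ if and only if $i+1$ beats $i$. Likewise, $\lambda_j>0$ if and only if $j-1$ beats $j$. Hence $\Delta_{i,i+1}$ has the sign of $n(i+1,i)-n(i,i+1)$.

If $\lambda_i=\rho_j=0$, then $s(i)-s(j)=\Delta_{ij}$. If $\lambda_i>0$, then $i-1$ beats $i$, so $k$ beats $k+1$ for all $k\ge i$. Then $\rho_i=\rho_j=0$, and $\lambda_j>\lambda_i$ by~\eqref{eq:gap}. Thus $s(i)-s(j)$ and $\Delta_{ij}$ are both negative. The case $\rho_j>0$ is symmetric.

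The array described in the lemma is sloping, because $\Delta$ and the voter's current array are. It is therefore a single-peaked output of $\R_p$. Every output agrees with it wherever $\Delta_{ij}\ne0$, and it agrees with the current ranking everywhere else. So it is the unique closest output.
\end{proof}

\begin{proposition}
The rule $\R_p$ preserves single-peakedness and is extremist majority consistent.
\end{proposition}
\begin{proof}
We have just exhibited a single-peaked output. The ranking $r^\uparrow$ is an output if and only if all $\Delta_{ij}\le0$. Since $\Delta$ is sloping, this means $\Delta_{12}\le 0$, that is, at least half of the voters have $x_{12}=0$. These are exactly the voters with opinion $r^\uparrow$. The case of $r^\downarrow$ is symmetric.
\end{proof}

For a state $x$, let $F(x)$ list the ranking that each voter would adopt if they were the next to update. By Lemma~\ref{lem:update}, $F$ is \emph{monotone}: $x\le y$ implies $F(x)\le F(y)$.

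\section{Convergence of the Updates}\label{sec:converge}

\subsection{At Most Three Candidates}

A single bit cannot oscillate while the rest of its row and column is fixed. The proof is the energy argument for threshold networks~\cite{GFP}.

\begin{lemma}\label{lem:energy}
Fix $i<j$ and an update sequence. Suppose that $j=i+1$, or that no voter changes a bit other than $x_{ij}$ in row $i$ or column $j$. Then the voters change their bits $x_{ij}$ only $O(|E|)$ times in total.
\end{lemma}
\begin{proof}
Let $y_v$ be the bit $x_{ij}$ of voter $v$, and let $a_v$ be the number of neighbours $u$ with $y_u=1$. In both cases, the sign of $\Delta_{ij}$ at $v$ is a fixed non-decreasing function of $a_v$. So there is $\theta_v\in\{-\frac12,\frac12,\dots,\deg(v)+\frac12\}$ such that $y_v$ rises only if $a_v>\theta_v$ and falls only if $a_v<\theta_v$. Each change lowers $\sum_v\theta_vy_v-\sum_{\{u,v\}\in E}y_uy_v$ by at least $\frac12$, and this quantity has absolute value $O(|E|)$.
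\end{proof}

\begin{theorem}
For $m\le3$, every sequence of $\R_p$ updates has length $O(|E|^2)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:energy}, adjacent bits change $O(|E|)$ times. These changes cut the sequence into $O(|E|)$ parts. In each part the only other bit, $x_{13}$, changes $O(|E|)$ times.
\end{proof}

\subsection{One-Way Influence}

Our constructions have \emph{fixed} voters, who never change their opinion, and \emph{free} voters. Each free voter has a \emph{type}, which consists of two rankings. We call these the \emph{values} $0$ and $1$, and we call the pairs on which they differ \emph{critical}.

\begin{center}
\begin{tabular}{ccccl}
\toprule
$m$ & Type & Value $0$ & Value $1$ & Critical pairs\\
\midrule
6 & $\ty A$ & $324516$ & $342156$ & $24$ (inner), $15$ (outer)\\
6 & $\ty B$ & $342561$ & $345216$ & $25$ (inner), $16$ (outer)\\
6 & $\ty C$ & $435621$ & $453261$ & $35$ (inner), $26$ (outer)\\
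\midrule
4 & $\ty D$ & $2134$ & $2314$ & $13$ (inner)\\
4 & $\ty E$ & $2314$ & $2341$ & $14$ (inner)\\
\bottomrule
\end{tabular}
\end{center}

The bit of the inner pair equals the value, and the bit of the outer pair equals its negation. For a given voter, let $a,b,c,d,e$ be the numbers of free neighbours that have value $1$ and type $\ty A,\ty B,\ty C,\ty D,\ty E$, respectively. Each free voter also has a \emph{role}, which specifies their type and the \emph{input} $I$ to which they respond.

\begin{center}
\begin{tabular}{l|cccc|cccc}
\toprule
Role & sensor & relay & buffer & port & $\ty D^+$ & $\ty D^-$ & $\ty E^+$ & $\ty E^-$\\
Type & $\ty B$ & $\ty C$ & $\ty A$ & $\ty A$ & $\ty D$ & $\ty D$ & $\ty E$ & $\ty E$\\
Input & $a+b$ & $-a+b+c$ & $a+b-c$ & $a$ & $d+e$ & $d$ & $d+e$ & $e$\\
\bottomrule
\end{tabular}
\end{center}

Ports are not allowed to have free neighbours of type $\ty C$. From now on let
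\[
h=2 \text{ if } p=1,\qquad h=1 \text{ if } p\ne1 .
\]
The larger value for weak Dodgson leaves room for an input at which scores tie.

\begin{lemma}[$\bigstar$]\label{lem:role}
Let a role for a voter $v$, the number of free neighbours of each type, and an integer \emph{threshold} $\theta$ be given. One can attach to $v$ a graph of fixed voters, depending only on these data and on $p$, with the following property. Whenever $v$ and the free neighbours of $v$ hold rankings of their types, an update gives $v$ value $1$ if $I\ge\theta+h$, gives $v$ value $0$ if $I\le\theta$, and changes nothing otherwise.
\end{lemma}

Results marked with $\bigstar$ are proved in the appendix. The idea is that the fixed voters decide the winner of every pairwise contest in the neighbourhood of $v$. A free neighbour who reverses a pair then affects only the score of that pair's loser. We choose the losers so that this effect reaches the desired critical pair of $v$, misses it, or is cancelled by the neighbour's other critical pair.

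We call the fixed voters and the free voters together the network \emph{defined} by a graph of free voters with roles and thresholds. By Lemma~\ref{lem:role}, its free voters never leave their types.

\begin{observation}\label{obs:pad}
Adding candidates at the right end of the axis, and in this order at the bottom of all rankings, does not change the dynamics.
\end{observation}
\begin{proof}
The old scores do not change. Each new candidate loses unanimously against all candidates before it, so its score is strictly larger than theirs.
\end{proof}

\subsection{Cycles with Four Candidates}

\begin{theorem}\label{thm:cycle}
For every $m\ge4$, the rule $\R_p$ does not converge.
\end{theorem}
\begin{proof}
By Observation~\ref{obs:pad} we may take $m=4$. Use four layers $W_1,\dots,W_4$ of $2h$ free voters each, with roles $\ty D^+,\ty D^-,\ty E^+,\ty E^-$ and thresholds $h,0,h,0$. Join $W_4$ to $W_1$, and $W_2$ to $W_3$, by complete bipartite graphs. Join $W_1$ to $W_2$, and $W_3$ to $W_4$, by $h$-regular bipartite graphs. Read the layers cyclically.

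The input of a voter in $W_1$ or $W_3$ counts $2h$ neighbours in the preceding layer and $h$ in the next. The input of a voter in $W_2$ or $W_4$ counts only the $h$ neighbours in the preceding layer. In both cases, a voter whose preceding layer is unanimous adopts the value of that layer. Start with layer values $(1,0,0,0)$. Updating all of $W_2$ and then all of $W_1$ gives $(0,1,0,0)$. Three more such shifts restore the initial state.
\end{proof}

\section{Reaching a Stable State}\label{sec:stabilise}

The cycle above depends on the order of updates: updating $W_2$, $W_3$ and $W_4$ in turn ends it. We now ask when such a way out exists.

\subsection{At Most Five Candidates}

\paragraph{\textsc{Stabilising Sequence}}
\begin{enumerate}[(1)]
\item While some voter's update would change their peak, update such a voter.
\item While some voter's update would raise at least one bit, update such a voter.
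\item While some voter is not stable, update such a voter.
\end{enumerate}

\begin{theorem}\label{thm:five}
For $m\le5$, the stabilising sequence reaches a stable state after $O(|V|\cdot|E|)$ updates with $\R_p$.
\end{theorem}
\begin{proof}
Step~(1) takes $O(|E|)$ updates by Lemma~\ref{lem:energy}. Afterwards no peak ever changes again, since the update of an adjacent bit depends only on adjacent bits.

Consider step~(2). A ranking with peak $k$ has $x_{ij}=1$ for $j\le k$ and $x_{ij}=0$ for $i\ge k$. Only the bits with $i<k<j$ can vary. Unless $m=5$ and $k=3$, they lie in a single row or column, so any two rankings with peak $k$ are comparable. For $m=5$ and $k=3$ the constraints are $x_{14}\ge x_{15}\ge x_{25}$ and $x_{14}\ge x_{24}\ge x_{25}$. The only incomparable rankings are then $32451$ and $34215$, which differ exactly in $x_{15}$ and $x_{24}$.

Hence no update in step~(2) lowers a bit other than $x_{15}$ or $x_{24}$, and the other bits change $O(|V|)$ times in total. These changes cut step~(2) into $O(|V|)$ parts. The bits $x_{15}$ and $x_{24}$ share neither a row nor a column, so Lemma~\ref{lem:energy} applies to each of them within each part. Thus step~(2) takes $O(|V|\cdot|E|)$ updates.

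Step~(3) starts in a state $x$ with $F(x)\le x$. An update leads to a state $x'$ with $F(x)\le x'\le x$, and monotonicity gives $F(x')\le F(x)\le x'$. By induction, bits only fall in step~(3), so it ends after $O(|V|)$ updates.
\end{proof}

In particular, the greedy algorithm of~\cite{BGIK} can be completed even though the rule may cycle.

\begin{corollary}
Let $m\le5$. Updating uniformly random voters with $\R_p$ reaches a stable state with probability~$1$. Moreover, for either extreme opinion, $O(|V|\cdot|E|)$ updates suffice to reach a stable state that maximises the number of its holders among all reachable stable states.
\end{corollary}
\begin{proof}
The first claim holds because there are finitely many states and a stable one is reachable from each. For the second, consider $r^\uparrow$; the other case is symmetric. A voter holds $r^\uparrow$ exactly if $x_{12}=0$, and this bit follows strict majority updates by Lemma~\ref{lem:update}. For such updates, making all possible changes to $0$ and then all possible changes to $1$ gives a stable assignment with the largest number of zeros among reachable stable assignments~\cite[Proposition~1]{BE}. This takes at most $2|V|$ updates. The bits $x_{12}$ never change afterwards, and we finish with Theorem~\ref{thm:five}.
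\end{proof}

\subsection{Six or More Candidates}

With six candidates, voters of types $\ty A$ and $\ty C$ enter each other's inputs with a negative sign. This is consistent with monotonicity, because the inner pair of each acts on the outer pair of the other. Together with one-way influence, this negation gives our main result.

\begin{theorem}\label{thm:main}
Fix $0<p<\infty$ and $m\ge6$. Under $\R_p$ updates, it is PSPACE-hard to distinguish networks on which every update sequence is finite from networks on which no update sequence reaches a stable state. There are also arbitrarily large networks on which a stable state is reachable, but only with $2^{\Omega(|V|)}$ updates. Both statements hold for networks whose degree and pathwidth are bounded by a constant depending only on $p$.
\end{theorem}

The proof goes through two intermediate models. A \emph{program} is a finite set of Boolean variables with initial values. Each variable has a \emph{rise condition} and a \emph{fall condition}. A condition states that at least $\kappa$ literals from some list are true. The literals in a list refer to distinct variables, none of which is the variable itself.

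The \emph{exit condition} of a variable is its rise condition while the variable is $0$, and its fall condition while it is $1$. A variable is \emph{excited} if its exit condition holds. A \emph{run} repeatedly flips an excited variable until there is none.

\begin{definition}
A program is \emph{serial} if, at every point of its run, at most one variable is excited and the other condition of that variable is false. A serial program is \emph{alternating} if rises and falls alternate in its run. A \emph{circuit} is a program whose fall conditions contain only positive literals and whose rise conditions contain only negative literals.
\end{definition}

We call the variables of a circuit \emph{gates}. An \emph{inverter} of a gate $g$ is a gate that falls if $g=1$ and rises if $g=0$. We first simulate serial circuits by networks.

\begin{lemma}\label{lem:circuit}
Every serial circuit can be turned into a network with six candidates such that the following holds.
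\begin{enumerate}[(i)]
\item If the run is infinite, then no update sequence reaches a stable state.
\item If the run has finite length $L$, then all update sequences are finite, and reaching a stable state takes at least $L$ updates.
\end{enumerate}
The network consists of one gadget per gate. Two gadgets are adjacent only if one of the gates occurs in a condition of the other. The size of a gadget is bounded in terms of $p$, the gate's conditions, and the number of conditions in which the gate occurs.
\end{lemma}
\begin{proof}
\emph{The gadget.} It has four layers of free voters: $2h$ sensors, $2h$ relays, $h$ buffers and $h$ ports. Consecutive layers are joined by complete bipartite graphs. Relays and ports have threshold $0$, and buffers have threshold $-h$.

Suppose that the gate falls if at least $\kappa$ gates of a set $Q$ are $1$, and rises if at least $\kappa'$ gates of a set $Q'$ are $0$. Then $h$ of the sensors are \emph{fall sensors}. They are adjacent to all ports of the gates in $Q$ and have threshold $(\kappa-1)h$. The other $h$ are \emph{rise sensors}. They are adjacent to all ports of the gates in $Q'$ and have threshold $(|Q'|-\kappa')h$. We add the fixed voters of Lemma~\ref{lem:role}.

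Define the \emph{signal} of a buffer or port to be its value, and the signal of a sensor or relay to be the negation of its value. The inputs of sensors, relays, buffers and ports reduce to $a$, $b-a$, $a-c$ and $a$, respectively. A relay has $h+b-a$ free neighbours with signal $0$, and a buffer has $2h+a-c$ free neighbours with signal $1$. So Lemma~\ref{lem:role} gives the following rules. In all other cases a voter keeps their signal.
\begin{itemize}
\item A fall sensor takes signal $0$ if at least $\kappa h$ adjacent ports have signal $1$. It takes signal $1$ if at most $(\kappa-1)h$ do.
\item A rise sensor takes signal $1$ if at least $\kappa' h$ adjacent ports have signal $0$. It takes signal $0$ if at most $(\kappa'-1)h$ do.
\item A relay or buffer takes a signal shared by at least $2h$ of its $3h$ free neighbours.
\item A port takes a signal shared by all $h$ buffers of its gadget.
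\end{itemize}

Say that a gadget \emph{holds} $z$ if its relays, buffers, ports and \emph{exit sensors} all have signal $z$. Here the exit sensors are the fall sensors if $z=1$ and the rise sensors if $z=0$. Initially, all signals in a gadget equal the initial value of its gate.

\emph{One step of the run.} Suppose that all gadgets hold the values of their gates at some point of the run, and that gate $g$, with value $z$, is excited. Consider any update sequence up to the first moment at which all ports of $g$ have signal $1-z$. Call this a \emph{stage}.

We claim that every other gadget keeps holding its value during the stage. Otherwise consider the first update that violates this. It is not made by a relay, since each relay sees the held signal at $h$ exit sensors and $h$ buffers. It is not made by a buffer or port, since their preceding layer is unanimous. Finally, the gadget's exit condition is false. If this condition needs $\kappa$ true literals, then at most $(\kappa-1)h$ ports supported it when the stage began. Since then only ports of $g$ have changed, and fewer than $h$ of them differ from $z$. So fewer than $\kappa h$ ports support the condition, and no exit sensor can change either. This proves the claim.

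The sensors of $g$ see only ports of other gadgets, so their inputs are constant during the stage. The exit condition of $g$ is true and its other condition is false. Hence an update gives any of its $2h$ sensors the signal $1-z$. As long as the buffers have signal $z$, a relay can switch only when all sensors have signal $1-z$. As long as the ports have signal $z$, a buffer can switch only when all relays have switched. A port can switch only when all buffers have switched.

Conversely, once a layer has switched completely, every voter of the next layer takes signal $1-z$ when updated. So the layers switch in order, nobody switches back, and some voter of the gadget is unstable until the stage is over. At its end all signals in the gadget are $1-z$. All gadgets therefore hold the values at the next point of the run.

\emph{Counting updates.} The only other voters that can change in a stage are the non-exit sensors of the other gadgets. Their inputs depend only on ports, so each changes at most once between two changes of ports. Every stage is therefore finite. If no gate is excited, the same arguments show that only non-exit sensors can change, each at most once. Statements (i) and (ii) follow.
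\end{proof}

For example, a ring of three inverters with initial values $(0,1,0)$ is a serial circuit with an infinite run. It yields a network with $18h$ free voters that no update sequence can stabilise.

Next we remove the restriction on the signs of literals.

\begin{lemma}\label{lem:program}
Every alternating serial program can be turned into a serial circuit with three gates per variable, whose run is three times as long.
\end{lemma}
\begin{proof}
Replace each variable $y$ by gates $y^1,y^2,y^3$ with initial values $y,\neg y,y$. Let $y^2$ be an inverter of $y^1$, and let $y^3$ be an inverter of $y^2$. The gate $y^1$ inherits the conditions of $y$ as follows. In the fall condition, a literal $w$ becomes $w^3$, and $\neg w$ becomes $w^2$. In the rise condition, $w$ becomes $\neg w^2$, and $\neg w$ becomes $\neg w^3$. The result is a circuit.

Suppose that the gates represent a point of the run in this way, and that $y$ is excited. We claim that $y^1,y^2,y^3$ are, in turn, the only excited gate. This is clear for $y^1$. The flip of $y^1$ affects only the conditions of $y^2$. The gate $y^1$ is not excited again, because its other condition is false. So $y^2$ is next.

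After the flip of $y^2$, each inherited condition has the truth value that it has in the program either before or after the flip of $y$, since it mentions at most one of $y^2$ and $y^3$. So apart from $y^3$, only $w^1$ could be excited, where $w\ne y$ is the next variable to flip in the program. If $y$ rises, then $w$ falls. As the rise of $y$ makes the fall condition of $w$ true, this condition contains the literal $y$. Similarly, if $y$ falls, then the rise condition of $w$ contains $\neg y$. In both cases the literal is read from $y^3$, which has not yet flipped. So $w^1$ is not excited, and the claim follows.

The two conditions of an inverter are never both true. The other condition of an excited $y^1$ is false because the program is serial. Hence the circuit is serial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Observation~\ref{obs:pad} we may take $m=6$. Fix a deterministic one-tape Turing machine that never leaves the cells of its input (including end markers) and whose halting problem is PSPACE-complete. Such a machine is obtained by padding any PSPACE-complete language and looping instead of rejecting. We may assume that every step moves the head by one cell. We may also assume that every step changes the scanned symbol, by adding to each symbol a bit that is toggled on every visit. Finally, we let the state record the direction of the last move and the symbol that was last overwritten.

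\emph{The program.} For every cell there is a \emph{head variable} for each state and a \emph{tape variable} for each symbol. There is also a \emph{step variable} for each transition that can be applied at the cell without leaving the tape. A step variable $Z$ starts from a head variable $H$, reads a tape variable $S$, and writes a tape variable $S'\ne S$, all of the same cell. It leads to a head variable $H'$ of an adjacent cell. All step variables leading to $H'$ read the same tape variable. Initially, exactly the head and tape variables that describe the initial configuration are $1$. The conditions are as follows.
\begin{itemize}
\item A step variable rises if its $H$ and $S$ are $1$ and all step variables of the adjacent cells are $0$. It falls if its $H'$ is $1$.
\item A head variable rises if some step variable leading to it is $1$ and the tape variable read by these steps is $0$. It falls if some step variable of its cell is $1$.
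\item A tape variable rises if some step variable writing it is $1$ and all head variables of its cell are $0$. It falls if some step variable reading it is $1$ and another tape variable of its cell is $1$.
\end{itemize}
Formally, each condition lists the literals mentioned in it. The numbers of true literals required are, in the order above: all, one, two, one, the number of states plus one, and two. When at most one step variable is $1$, this agrees with the verbal description, with one exception. The fall condition of a tape variable also holds if two other tape variables of its cell are $1$. In the run below, this happens only to variables that are $0$ and not excited, so it has no effect.

\emph{The run.} Suppose that the head and tape variables describe a configuration and that all step variables are $0$. Then no head or tape variable is excited. If the configuration is halting, no variable is excited. Otherwise exactly the step variable $Z$ of the next transition is excited. We claim that the run continues with
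\[
Z\text{ rises},\quad H\text{ falls},\quad S'\text{ rises},\quad S\text{ falls},\quad H'\text{ rises},\quad Z\text{ falls}.
\]
No other step variable is excited while $Z=1$, as its rise needs a head variable of its own cell to be $1$. While $H=1$, the only tape variable of that cell with value $1$ is $S$, which singles out $Z$. In the cell of $H'$, all step variables are blocked by $Z$.

While $Z$ is the only step variable with value $1$, the only head and tape conditions it can satisfy are the fall conditions of the head variables in its cell, the rise of $S'$, the fall of $S$, and the rise of $H'$. Each of the last four flips in the list needs the one before it. So exactly one variable is excited at each point. The other conditions of $H,S',S,H'$ are not among those just listed. The other condition of $Z$ is false because $H'=0$ when $Z$ rises and $H=0$ when $Z$ falls. After the six flips, the variables describe the next configuration.

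\emph{The network.} The program is thus serial and alternating, and its run is finite exactly if the machine halts. Apply Lemmas~\ref{lem:program} and~\ref{lem:circuit}. Since the machine is fixed, each cell has a bounded number of variables, and conditions refer only to the same or an adjacent cell. So only finitely many different gadgets occur. They can be built into the reduction, which therefore runs in polynomial time even for irrational $p$.

Each cell contributes a bounded number of voters, and edges join only voters of the same or adjacent cells. This bounds the degree and the pathwidth. For the exponential lower bound, apply the construction to a machine that counts in binary until its tape overflows.
\end{proof}

\begin{corollary}
Fix $m\ge6$ and a rational $p>0$, for instance weak Dodgson. Deciding whether a given network can reach a stable state under $\R_p$ is PSPACE-complete. So is deciding whether all of its update sequences are finite.
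\end{corollary}
\begin{proof}
Hardness is Theorem~\ref{thm:main}. Scores can be compared in polynomial space. This is immediate for integer $p$. For rational $p$, a comparison is an existential sentence over the reals, and these are decidable in polynomial space~\cite{Can}. We can therefore guess, step by step, a sequence that ends in a stable state or repeats a state. Savitch's theorem and the closure of PSPACE under complement give membership.
\end{proof}

\subsection{Single Swaps}

In the six-candidate networks above, every update raises one bit and lowers another. The difficulty disappears if voters may make these changes separately. In a \emph{swap update}, a voter exchanges two consecutive candidates of their ranking, provided that the lower one has a strictly smaller score and the result is single-peaked. Equivalently, one bit is changed to its value in $F(x)$ and the array stays sloping. The two-phase argument of~\cite{BE,KTY} then applies to all bits at once.

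\begin{proposition}
For every $m$, at most $|V|\cdot m(m-1)$ swap updates lead to a stable state $x^*$. Every stable state $z$ that is reachable by swap updates, ordinary updates, or both satisfies $z\le x^*$.
\end{proposition}
\begin{proof}
Suppose that a voter has a pair with $x_{ij}=0$ and $\Delta_{ij}>0$, and choose one with $i+j$ minimal. As $\Delta$ is sloping, $x_{i-1,j}=x_{i,j-1}=1$ wherever these bits exist. So raising $x_{ij}$ keeps the array sloping and is a swap update. Repeating this leads to a state $y$ with $F(y)\le y$.

Now lower bits in the symmetric way for as long as possible. As in the proof of Theorem~\ref{thm:five}, the inequality $F(x)\le x$ is preserved. So we end in a state $x^*$ with $F(x^*)=x^*$, and each bit has changed at most twice.

The initial state is at most $y$, and $x\le y$ implies $F(x)\le y$. Hence every reachable state is at most $y$. If $z$ is stable and $z\le x$, then $z=F(z)\le F(x)$. So the inequality $z\le x$ survives every swap on the way from $y$ to $x^*$.
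\end{proof}

\section{Conclusion}\label{sec:conclusion}

All rules $\R_p$ with $0<p<\infty$ preserve single-peakedness and treat extreme opinions as Kemeny's rule and MMC do. Yet they lose convergence at four candidates, and at six candidates they can simulate space-bounded computation under every order of updates.

Some questions remain. For four or five candidates, we do not know the complexity of deciding whether a given network admits an infinite update sequence. Nor do we know whether random updates stabilise such networks in polynomial expected time. Our constructions also rely on cliques of fixed voters and on cycles in the graph, so it would be interesting to understand weak Dodgson updates on trees.

\appendix
\section{Additional Material for Section~\ref{sec:converge}}

\subsection{Balancing Two Scores}

To prove Lemma~\ref{lem:role}, we must bring two scores so close together that a few voters decide their order. All parameters have to be integers.

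\begin{lemma}\label{lem:tune}
Fix non-negative integers $k$ and $r_+\ne r_-$, and an integer $\theta$. For every sufficiently large integer $T$ there are integers $X,X'\ge2T$ such that, for all $z\in\{0,\dots,k\}^{r_++r_-}$, the number
\[
D(z)=X^p-(X')^p+\sum_{i\le r_+}(T+z_i)^p-\sum_{i>r_+}(T-z_i)^p
\]
has the same sign as $\sum_i z_i-\theta-h/2$ and satisfies $|D(z)|<(T-k)^p$.
\end{lemma}
\begin{proof}
Let $K=(r_--r_+)T^p-pT^{p-1}(\theta+h/2)$. By Taylor's theorem, as $T\to\infty$,
\[
D(z)=\bigl(X^p-(X')^p-K\bigr)+pT^{p-1}\Bigl(\sum_i z_i-\theta-\frac h2\Bigr)+O(T^{p-2}).
\]
For $p=1$ the error term vanishes and $K$ is an integer, so we choose $X-X'=K$.

For $p\ne1$ we have $|\sum_i z_i-\theta-h/2|\ge\frac12$. Both claims then follow if we achieve $X^p-(X')^p=K+o(T^{p-1})$. Since $r_+\ne r_-$, we have $|K|=\Theta(T^p)$. By exchanging $X$ and $X'$ we may assume $K>0$.

If $p<1$, let $X'=T^2$. As $X$ increases from $X'$ in unit steps, $X^p-(X')^p$ grows from $0$ to infinity in steps of at most $pT^{2p-2}=o(T^{p-1})$. We stop when it first exceeds $K$.

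If $p>1$, let $w=\lceil\sqrt T\rceil$ and $\varphi(y)=(y+w)^p-y^p$. This function is increasing and unbounded, and for $y>0$,
\[
\varphi'(y)=p(p-1)\int_y^{y+w}u^{p-2}\,du\le\frac{(p-1)\varphi(y)}{y}.
\]
For every constant $\gamma$ we have $\varphi(\gamma T)=O(T^{p-1/2})=o(K)$. So for large $T$ there is a solution $y_0$ of $\varphi(y_0)=K$, and $y_0/T\to\infty$. Let $X'=\lfloor y_0\rfloor$ and $X=X'+w$. Then $0\le K-\varphi(X')\le(p-1)K/X'=o(T^{p-1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:role}}

\paragraph{Fixed Neighbours.}
To give $v$ a fixed neighbour with a single-peaked ranking $r$, add a new clique of $q+1$ voters with ranking $r$ and join one of them to $v$. Each clique member sees $q$ copies of $r$ and at most one other ranking. As $q\to\infty$, the $j$-th candidate of $r$ therefore has score $(j-1+o(1))(q/2)^p$. For a large enough constant $q$, the only output is $r$, whatever $v$ does. So no clique member ever changes.

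\paragraph{Prescribing the Deficits.}
Let $v$ have $k$ free neighbours, of whom $z_{ij}$ have $x_{ij}=1$. Let $\beta$ be any sloping integer array, and let $M=\max|\beta_{ij}|$. Give $v$ exactly $k$ fixed neighbours with ranking $r^\downarrow$. For each $\ell\in\{-M+1,\dots,M\}$, add one more fixed neighbour, who has $x_{ij}=1$ exactly if $\beta_{ij}\ge\ell$. These arrays are sloping.

Now $v$ has $n=2k+2M$ neighbours, and $n(j,i)=n/2+\beta_{ij}+z_{ij}$ for $i<j$. If all $|\beta_{ij}|>k$, the signs of $\beta$ decide all pairwise contests, and
\begin{equation}\label{eq:delta}
\Delta_{ij}=\sum_{l>i:\ \beta_{il}>0}(\beta_{il}+z_{il})^p-\sum_{l<j:\ \beta_{lj}<0}(|\beta_{lj}|-z_{lj})^p .
\end{equation}

We use the following arrays. They are written row by row, as $(\beta_{12},\dots,\beta_{1m}\mid\beta_{23},\dots,\beta_{2m}\mid\cdots)$. Each is sloping whenever $0<T\le X,X'\le U\le Y,Y'$.
\[
\begin{array}{ll}
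\ty D^+ & (X,T,T\mid -X',-X'\mid -X')\\
\ty D^- & (X,-T,-T\mid -X',-X'\mid -X')\\
\ty E^+ & (X,T,T\mid -T,-T\mid -X')\\
\ty E^- & (X,-T,-T\mid -T,-T\mid -X')\\[3pt]
\text{sensor} & (Y,U,U,U,U\mid X,T,T,T\mid -T,-T,-U\mid -X',-U\mid -Y')\\
\text{relay} & (Y,Y,U,-T,-U\mid Y,U,-T,-U\mid X,-T,-U\mid -X',-U\mid -Y')\\
\text{buffer} & (Y,U,U,U,U\mid X,T,T,T\mid -X',-U,-U\mid -Y',-Y'\mid -Y')\\
\text{port} & (Y,U,U,U,U\mid X,T,-U,-U\mid -X',-U,-U\mid -Y',-Y'\mid -Y')
\end{array}
\]

\paragraph{The Critical Pairs.}
Up to additive constants, we have $z_{13}=d$ and $z_{14}=e$ for $m=4$, and
\[
z_{24}=a,\quad z_{15}=-a,\quad z_{25}=b,\quad z_{16}=-b,\quad z_{35}=c,\quad z_{26}=-c
\]
for $m=6$. All other $z_{ij}$ are constant, in particular those of adjacent pairs.

For the inner pair of each role, \eqref{eq:delta} contains one entry $X$ and one entry $-X'$, both at adjacent pairs. All its other entries are $\pm T$. For the outer pair, the same holds with $Y$, $-Y'$ and $\pm U$. The table lists the positions of these other entries and the sum of the corresponding $z_{ij}$, again up to a constant.

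\begin{center}
\begin{tabular}{lllll}
\toprule
Role & Pair & Entries $T$ or $U$ & Entries $-T$ or $-U$ & Sum of the $z_{ij}$\\
\midrule
$\ty D^+$ & $13$ (inner) & $13,14$ & none & $d+e$\\
$\ty D^-$ & $13$ (inner) & none & $13$ & $d$\\
$\ty E^+$ & $14$ (inner) & $13,14$ & $24$ & $d+e$\\
$\ty E^-$ & $14$ (inner) & none & $14,24$ & $e$\\
\midrule
sensor & $25$ (inner) & $24,25,26$ & $35$ & $a+b$\\
 & $16$ (outer) & $13,14,15,16$ & $36,46$ & $-a-b$\\
relay & $35$ (inner) & none & $15,25,35$ & $-a+b+c$\\
 & $26$ (outer) & $24$ & $16,26,36,46$ & $a-b-c$\\
buffer & $24$ (inner) & $24,25,26$ & none & $a+b-c$\\
 & $15$ (outer) & $13,14,15,16$ & $35$ & $-a-b+c$\\
port & $24$ (inner) & $24$ & none & $a$\\
 & $15$ (outer) & $13,14,15,16$ & $25,35$ & $-a+c$\\
\bottomrule
\end{tabular}
\end{center}

Recall that $c=0$ for ports. So the sum is $I$ for every inner pair and $-I$ for every outer pair. In every line, the numbers of positive and negative entries differ, as Lemma~\ref{lem:tune} requires.

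Choose $T>k$ large and apply Lemma~\ref{lem:tune} to the inner pair, absorbing the constant in the sum into the threshold. Shift the resulting $X$ and $X'$ by at most $k$ to account for the constant $z_{ij}$ at the two adjacent pairs. This gives $X,X'\ge T$ such that the inner pair satisfies
\[
\operatorname{sgn}\Delta_{ij}=\operatorname{sgn}(I-\theta-h/2)\qquad\text{and}\qquad|\Delta_{ij}|<(T-k)^p .
\]
This does not depend on $U$, $Y$ or $Y'$. If there is an outer pair, choose $U\ge\max\{X,X'\}$ large and apply the lemma again, with $U$ in place of $T$. Note that $-(I-\theta-h/2)=(-I)-(-\theta-h)-h/2$, so the threshold needed is again an integer. We obtain $Y,Y'\ge U$ such that the outer pair satisfies
\[
\operatorname{sgn}\Delta_{ij}=-\operatorname{sgn}(I-\theta-h/2)\qquad\text{and}\qquad|\Delta_{ij}|<(U-k)^p .
\]
By Lemma~\ref{lem:update}, an update gives $v$ the critical bits of value $1$ if $I\ge\theta+h$, and those of value $0$ if $I\le\theta$. The only other case is $h=2$ and $I=\theta+1$. There the differences vanish and $v$ keeps the critical bits.

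\paragraph{The Remaining Pairs.}
By the signs of $\beta$, one candidate beats all others: candidate $2$ for types $\ty D$ and $\ty E$, candidate $3$ for types $\ty A$ and $\ty B$, and candidate $4$ for type $\ty C$. This candidate is the new peak of $v$. Scores equal $\rho$ to its left and $\lambda$ to its right, and every critical pair has one member on each side.

By~\eqref{eq:gap}, scores increase as one moves away from the peak, with a gap of at least $(|\beta_{i,i+1}|-k)^p$ between $i$ and $i+1$. All these gaps are at least $(T-k)^p$. The gaps next to a member of an outer pair are at least $(U-k)^p$, since the corresponding entries are $Y$ or $-Y'$. So the scores within a critical pair are closer to each other than either is to any other score on its side. The two members of each critical pair are therefore consecutive in the new ranking.

The only single-peaked rankings with the given peak in which the members of each critical pair are consecutive have the forms
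\[
\ty A:\ 3\{2,4\}\{1,5\}6,\qquad
\ty B:\ 34\{2,5\}\{1,6\},\qquad
\ty C:\ 4\{3,5\}\{2,6\}1,
\]
\[
\ty D:\ 2\{1,3\}4,\qquad
\ty E:\ 23\{1,4\},
\]
where the candidates in braces may come in either order. Together with the critical bits determined above, this is the ranking claimed in Lemma~\ref{lem:role}. \qed

\end{document}
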